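# Tight Inapproximability of Cost-Effectiveness under Submodular Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

In the threshold influence model of Miyauchi, Iwamasa, Fukunaga, and Kakimura, the cost-effectiveness of a campaign is the weight of influenced customers per unit of cost. They show that maximizing it is NP-hard, and approximate it within the largest customer degree $\gamma$. We determine how far this factor can be lowered for submodular influence. For integer-valued monotone submodular influence with thresholds at most $Q$, we give an $O(\log\gamma\log Q)$-approximation algorithm. This factor is $O(\log^2N)$ on instances of length $N$ with thresholds in unary. Our main result is that the two logarithms must multiply. Unless NP has subexponential-time algorithms, no polynomial-time algorithm achieves a factor $o(\log^2N)$, even for coverage functions with unit costs and weights. Under the same assumption, the best factor for the source-side model with thresholds is $\Theta(\log N)$. Both lower bounds come from a construction of projection games that remain sound, per label used, against lists of polynomial size.

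## 1. Introduction

An advertiser who has not yet fixed a budget wants to know which campaign gives the best return on its cost. Miyauchi et al. (2015) formulated this question over a bipartite graph of channels and customers. Each customer receives influence according to a monotone function of the chosen channels, and responds once the influence reaches a threshold. The goal is to maximize the weight of responding customers divided by the cost of the channels.

They proved that a decremental greedy algorithm has approximation factor $\gamma$, the maximum number of channels adjacent to a customer. This factor can be polynomial in the input length, while their hardness result excludes only exact algorithms.

Submodular influence has a special place in their work. If the thresholds are uniformly random, the expected objective is submodular, and a single channel maximizes the expected cost-effectiveness. Their model, however, is meant for thresholds that have been observed. We ask what submodularity is worth in that case.

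### 1.1. Our Contribution

Let $N$ be the input length, with integer thresholds written in unary, and let $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$. Our results are as follows.

1. Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, cost-effectiveness cannot be approximated in polynomial time within $c\log^2N$ for some $c>0$. This holds for coverage functions with unit costs and weights (Theorem 2).

2. For a large constant degree bound $\gamma$ and a threshold bound $Q$ with $\log^2\gamma\le Q\le2^{\gamma^c}$, approximation within $c\log\gamma\log Q$ is NP-hard, where $c>0$ is an absolute constant (Theorem 2).

3. Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, the source-side model with thresholds cannot be approximated in polynomial time within $c\log N$ for some $c>0$ (Theorem 3).

4. These three bounds are tight up to constant factors. A deterministic polynomial-time algorithm achieves $O(\log\gamma\log Q)$ for integer-valued monotone submodular influence, and $O(\log\gamma)$ for the source-side model (Theorem 4).

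The assumption $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ follows from the exponential time hypothesis.

We outline the first result. The customers are arranged in $\Theta(\log N)$ levels, each twice as large as the previous one. A satisfying assignment of a 3SAT formula gives a cheap campaign that earns the same amount at every level. For an unsatisfiable formula, a campaign earns an appreciable amount only at a few levels, determined by its size. Even there it overpays by a logarithmic factor, as in set cover.

The difficulty is that a ratio objective puts no limit on the size of a campaign. In a reduction from a projection game, we must therefore control solutions that give $N^{\Omega(1)}$ labels to each vertex. The usual argument picks one label from each list at random, and needs a game whose value is polynomially small in its size. The projection games conjecture (Moshkovitz, 2015) would supply such games, but we do not assume it. We instead bound the number of consistent labels *per label used*. We show that padding a game with $K$ coordinates extends such a bound from lists of size $L$ to lists of size $L^{K/2}$, without making the value polynomially small.

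### 1.2. Related Work

For influence $f_t(X)=|X|$, the reciprocal objective is the minimum density sub-collection problem. Shi et al. (2018) approximate it within $O(Q\log^2|T|)$, where $T$ is the set of customers. Bengali et al. (2025) study densest subhypergraphs with monotone rewards that depend on the number of chosen vertices in a hyperedge. They classify the NP-hard rewards and give $\gamma$-approximation algorithms. We know of no published superconstant inapproximability bound for cost-effectiveness.

Our proofs use several known ideas. Geometrically growing levels appear in the hardness of unique coverage (Demaine et al., 2008; Guruswami & Lee, 2017), and our coverage gadget is that of Lund and Yannakakis (1994). Two logarithmic losses also multiply in the hardness of group Steiner tree (Halperin & Krauthgamer, 2003), through a recursive construction.

Section 3.1 adapts the analysis of expanding games by Dinur and Steurer (2014), with a tuple construction similar to fortification (Moshkovitz, 2014). The padding in Section 3.2 is related to the dummy questions of Feige and Kilian (2000) and to conditioning in correlation rounding (Barak et al., 2011). The new steps are the amplification of the list size (Lemma 4) and its use in Section 4.

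The algorithm combines the inequalities and greedy analysis of Wolsey (1982) with level sets as in Charikar (2000). Knapsack-cover inequalities and the round-or-separate method come from Carr et al. (2000). Gupta and Levin (2020) use that method with Wolsey's inequalities.

### 1.3. Preliminaries

The symbol $\log$ denotes the logarithm to base two. An approximation factor depending on $N$ is required to hold for all sufficiently large $N$.

A *projection game* $\mathcal G$ consists of a biregular bipartite multigraph $(U,V;F)$, a left alphabet $\Lambda$, a right alphabet $\Sigma$, and a map $\pi_e:\Lambda\to\Sigma$ for each edge $e$. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. The *value* is the largest fraction of edges satisfied by a labeling. The *size* is $|F||\Lambda||\Sigma|$. Vertices and edges are always sampled uniformly. By biregularity, each endpoint of a random edge is uniform.

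We use two published results for the lower bounds.

**Fact 1** (Moshkovitz & Raz, 2010; see also Moshkovitz, 2015)**.** *There is a constant $c_0$ with the following property. Given a 3SAT formula of size $n$ and $\varepsilon\in[n^{-1/c_0},1/2]$, one can construct a projection game with*
$$|F|\le n^{c_0},\qquad|\Sigma|\le\varepsilon^{-c_0},\qquad\log|\Lambda|\le\varepsilon^{-c_0},$$
*in time polynomial in $n$ and the size of the game. Its value is $1$ if the formula is satisfiable, and at most $\varepsilon$ otherwise.*

**Fact 2** (Naor et al., 1995)**.** *There is a constant $c_1\ge1$ with the following property. Given a finite set $\Sigma$ with $|\Sigma|\ge2$ and an integer $h\ge1$, one can construct, in time polynomial in $|\Sigma|$ and $2^h$, a set $\Omega\subseteq\{0,1\}^\Sigma$ of size at most $2^{c_1h}\log|\Sigma|$ in which every pattern on at most $h$ coordinates occurs.*

## 2. Problem Definition

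This section recalls the optimization problem and introduces the soundness notion that we need.

### 2.1. Cost-Effective General-Thresholds Coverage

An instance has a bipartite graph $G=(S,T;E)$ of sources and targets. A source $s$ has a rational cost $c_s>0$. A target $t$ has a neighborhood $\Gamma(t)$, a rational weight $w_t\ge0$, a threshold $\theta_t>0$, and a monotone function $f_t$ on subsets of $\Gamma(t)$ with $f_t(\emptyset)=0$. Write $X_t=X\cap\Gamma(t)$. A set $X\subseteq S$ *influences* $t$ if $f_t(X_t)\ge\theta_t$.

Let $f_G(X)$ be the total weight of influenced targets, and let $c(X)$ be the total cost of $X$. We maximize
$$d(X)=\frac{f_G(X)}{c(X)}$$
over nonempty $X\subseteq S$. Throughout, $\gamma\ge2$ is an upper bound on $|\Gamma(t)|$.

**Example 1** (Integer submodular influence)**.** Each $f_t$ is integer-valued and submodular, and can be evaluated in polynomial time. The thresholds are integers bounded by $Q\ge2$. A special case is *coverage influence*: each $s\in\Gamma(t)$ has an explicitly listed subset of a universe associated with $t$, and $f_t$ is the size of the union of the chosen subsets.

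**Example 2** (Source-side model with thresholds)**.** Each source has a rational probability $p_s\in[0,1)$, each threshold is a rational number in $(0,1)$, and
$$f_t(X_t)=1-\prod_{s\in X_t}(1-p_s).$$
These rationals are written in binary. This is Example 4 of Miyauchi et al. (2015), and it is the submodular model in their experiments.

### 2.2. List-Sound Projection Games

A *left list assignment* $Y$ gives a set $Y(u)\subseteq\Lambda$ to each $u\in U$. A *right list assignment* $A$ gives a set $A(v)\subseteq\Sigma$ to each $v\in V$. Empty lists are allowed. Put $\|Y\|=\mathbb E_u|Y(u)|$ and $\|A\|=\mathbb E_v|A(v)|$.

We call a game *$(B,\eta)$-list-sound* if
$$\mathbb E_{e=(u,v)}\bigl|A(v)\cap\pi_e(Y(u))\bigr|\le\eta\,(\|Y\|+\|A\|)$$
for every $Y$ and every $A$ whose lists have size at most $B$. The inequality has no additive error, so it also controls campaigns supported on a tiny part of the game.

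## 3. Construction of List-Sound Games

### 3.1. Base Game

For $\Phi:U\times\Lambda\to\mathbb R_+$ and $\Psi:V\times\Sigma\to\mathbb R$, define
$$(\mathcal G\Phi)(v,a)=\mathbb E_{e=(u,v)\mid v}\sum_{\xi:\pi_e(\xi)=a}\Phi(u,\xi),\qquad\|\Psi\|_2^2=\mathbb E_v\sum_a\Psi(v,a)^2.$$
We say that $\mathcal G$ has *norm at most $\lambda$* if every $\Phi\ge0$ satisfies
$$\|\mathcal G\Phi\|_2^2\le\lambda^2\,\mathbb E_u\Bigl(\sum_\xi\Phi(u,\xi)\Bigr)^2.$$
This is the parameter $\lambda_+$ of Dinur and Steurer (2014), and the next lemma is theirs. The product of two games has pairs as its vertices, edges, and labels, with coordinatewise projections.

**Lemma 1.** *If $\mathcal G$ and $\mathcal G'$ have norms at most $\lambda$ and $\lambda'$, their product has norm at most $\lambda\lambda'$.*

*Proof.* Given $\Phi(u,\xi,u',\xi')\ge0$, put
$$\Psi_{v',a'}(u,\xi)=\bigl(\mathcal G'\Phi(u,\xi,\cdot,\cdot)\bigr)(v',a'),\qquad\Phi_u=\sum_\xi\Phi(u,\xi,\cdot,\cdot).$$
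The squared norm of the image of $\Phi$ in the product game is
$$\mathbb E_{v'}\sum_{a'}\|\mathcal G\Psi_{v',a'}\|_2^2\le\lambda^2\,\mathbb E_u\|\mathcal G'\Phi_u\|_2^2\le(\lambda\lambda')^2\,\mathbb E_{u,u'}\Bigl(\sum_{\xi,\xi'}\Phi(u,\xi,u',\xi')\Bigr)^2.\qquad\square$$

For a positive integer $D$, let $\mathcal G^{[D]}$ have left vertices $U^D$, left alphabet $\Lambda^D$, and the same right side as $\mathcal G$. For each $\mathbf u\in U^D$, each $j\le D$, and each edge $e=(u_j,v)$, it has an edge $(\mathbf u,v)$ that applies $\pi_e$ to the $j$th coordinate of the label. This graph is biregular.

**Lemma 2.** *If $\mathcal G$ has value at most $\varepsilon$ and $D\ge\varepsilon^{-1/2}$, then $\mathcal G^{[D]}$ has norm at most $3\varepsilon^{1/4}$.*

*Proof.* A random edge of $\mathcal G^{[D]}$ can be sampled by choosing a random edge $(u,v)$ of $\mathcal G$, placing $u$ at a random position, and filling the other positions independently. Fixing the position and the other entries turns any labeling of $\mathcal G^{[D]}$ into a labeling of $\mathcal G$. Hence $\mathcal G^{[D]}$ has value at most $\varepsilon$.

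For $y:U^D\to\mathbb R$, let $y_j(u)=\mathbb E[y\mid u_j=u]$. The functions $y_j(u_j)-\mathbb Ey$ are the projections of $y$ onto mutually orthogonal subspaces, so $\sum_j\operatorname{Var}y_j\le\mathbb Ey^2$. By Jensen's inequality,
$$\mathbb E_v\bigl(\mathbb E[y\mid v]\bigr)^2\le\frac1D\sum_j\mathbb E_u\,y_j(u)^2\le(\mathbb Ey)^2+\frac{\mathbb Ey^2}{D}.\tag{1}$$

Now take $\Phi\ge0$, put $y(\mathbf u)=\sum_\xi\Phi(\mathbf u,\xi)$, and normalize so that $\mathbb Ey^2=1$. For fixed $y$, the function $\Phi$ ranges over a product of simplices. By convexity we may assume that it is supported on one label at each $\mathbf u$. Write $\Phi=\Phi_1+\Phi_2$, where $\Phi_1$ is the part on vertices with $y\le\varepsilon^{-1/4}$.

Let $p(v,a)$ be the fraction of edges at $v$ along which the chosen left label projects to $a$. Then
$$\|\mathcal G^{[D]}\Phi_1\|_2^2\le\varepsilon^{-1/2}\,\mathbb E_v\sum_ap(v,a)^2\le\varepsilon^{-1/2}\,\mathbb E_v\max_ap(v,a)\le\varepsilon^{1/2}.$$
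The function $y'=y\cdot\mathbf 1[y>\varepsilon^{-1/4}]$ has mean at most $\varepsilon^{1/4}$. Thus (1) gives
$$\|\mathcal G^{[D]}\Phi_2\|_2^2\le\mathbb E_v\bigl(\mathbb E[y'\mid v]\bigr)^2\le2\varepsilon^{1/2}.$$
The triangle inequality completes the proof. $\square$

For a right list assignment $A$, define the best agreement at $u$ by
$$g_A(u)=\max_{\xi\in\Lambda}\ \Pr_{e=(u,v)\mid u}[\pi_e(\xi)\in A(v)].$$

**Lemma 3.** *There is an integer constant $C$ with the following property. Given a 3SAT formula of size $n$ and integers $k\ge1$ and $2\le J\le n^{1/C}$, one can construct a projection game with*
$$\log(|V||\Sigma|)\le Ck\log n,\qquad\log|F|\le kJ^C\log n,\qquad\log(|\Lambda||\Sigma|)\le kJ^C,$$
*in time polynomial in $n$ and its size. If the formula is satisfiable, the value is $1$. Otherwise, with $L=J^k$, every right list assignment $A$ satisfies*
$$\Pr_u[g_A(u)>1/L]\le\|A\|/L^2,\tag{2}$$
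*and the game is $(L,1/L)$-list-sound.*

*Proof.* Apply Fact 1 with $\varepsilon=(3J^2)^{-4}$, apply the tuple construction with $D=9J^4$, and let $\mathcal G$ be the product of $k$ copies of the result. Since $1/\varepsilon\le J^{16}$ and $D\le J^8$, the size bounds hold for a large enough $C$. Each step preserves value $1$.

Suppose the formula is unsatisfiable. By Lemmas 1 and 2, $\mathcal G$ has norm at most $L^{-2}$. Let $\Phi$ place mass $g_A(u)$ on a label attaining $g_A(u)$. The Cauchy–Schwarz inequality gives
$$\mathbb Eg_A^2=\mathbb E_v\sum_{a\in A(v)}(\mathcal G\Phi)(v,a)\le\|A\|^{1/2}L^{-2}(\mathbb Eg_A^2)^{1/2}.$$
So $\mathbb Eg_A^2\le\|A\|/L^4$, and Markov's inequality gives (2).

Finally, let the lists of $A$ have size at most $L$. Given $u$, the expectation of $|A(v)\cap\pi_e(Y(u))|$ is at most $|Y(u)|/L$ if $g_A(u)\le1/L$, and at most $L$ otherwise. By (2), its average is at most $(\|Y\|+\|A\|)/L$. $\square$

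### 3.2. Padding

For large $J$, the base game has a left alphabet far larger than the list size $L$. We correct this imbalance by adding many coordinates that carry only right labels.

Let $m=\lceil\log L\rceil$ and let $K\ge m$ be an integer. The *padded game* is defined as follows.

- A right vertex is a vector $\mathbf v\in V^K$, and its label is a vector $\mathbf a\in\Sigma^K$.
- A left vertex consists of a set $I\subseteq\{1,\dots,K\}$ of size $m$, vertices $u_i\in U$ for $i\in I$, and vertices $v_i\in V$ for $i\notin I$. Its label consists of $\xi_i\in\Lambda$ for $i\in I$ and $a_i\in\Sigma$ for $i\notin I$.
- An edge at this left vertex is a choice of edges $e_i=(u_i,v_i)$ for $i\in I$, and it leads to $\mathbf v$. Its projection sets $a_i=\pi_{e_i}(\xi_i)$ for $i\in I$ and keeps the other coordinates.

The padded game is biregular, and it has value $1$ if the base game does. For a random edge, $I$ is uniform and independent of $\mathbf v$.

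**Lemma 4.** *If the base game satisfies (2) for all right list assignments, then the padded game is $(L^{K/2},(m+1)/L)$-list-sound.*

*Proof.* Let $Y$ and $A$ be list assignments for the padded game, with $|A(\mathbf v)|\le L^{K/2}$ for all $\mathbf v$. For $\mathbf a\in A(\mathbf v)$, let $n_i$ be the number of members of $A(\mathbf v)$ that agree with $\mathbf a$ in the first $i$ coordinates. Call $i$ *predictable* for $(\mathbf v,\mathbf a)$ if $n_{i-1}/n_i\le L$. These $K$ ratios are at least one, and their product is $|A(\mathbf v)|$. Hence at most $K/2$ indices are unpredictable.

A *context* $\chi=(i,\mathbf v_{-i},\mathbf a_{-i})$ specifies an index $i$ together with the right vertices and labels at all other indices. It defines a right list assignment for the base game:
$$A_\chi(v_i)=\{a_i:\ \mathbf a\in A(\mathbf v)\text{ and }i\text{ is predictable for }(\mathbf v,\mathbf a)\}.$$
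Distinct members of $A_\chi(v_i)$ account for disjoint subsets of the same $n_{i-1}$ vectors, each of size at least $n_{i-1}/L$. Thus $|A_\chi(v_i)|\le L$. Also, for each $i$,
$$\mathbb E_{\mathbf v_{-i}}\sum_{\mathbf a_{-i}}\|A_\chi\|\le\|A\|.\tag{3}$$
Write $g_\chi$ for $g_{A_\chi}$.

Take a random edge $\mathbf e=(\mathbf u,\mathbf v)$. Every $\mathbf a\in A(\mathbf v)\cap\pi_{\mathbf e}(Y(\mathbf u))$ is of at least one of the following types, where $\chi=(i,\mathbf v_{-i},\mathbf a_{-i})$. We bound the expected number of each type.

*Type 1: no index in $I$ is predictable.* For fixed $(\mathbf v,\mathbf a)$, this has probability at most $2^{-m}\le1/L$ over $I$. The expected number is at most $\|A\|/L$.

*Type 2: some predictable $i\in I$ has $g_\chi(u_i)>1/L$.* Fix $I$ and $i\in I$. Then $e_i$ is a uniform edge of the base game, independent of the uniform vector $\mathbf v_{-i}$. The expected number for this $i$ is at most
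$$\mathbb E_{\mathbf v_{-i}}\sum_{\mathbf a_{-i}}\mathbb E_{e_i}\Bigl[|A_\chi(v_i)|\cdot\mathbf 1[g_\chi(u_i)>1/L]\Bigr]\le\mathbb E_{\mathbf v_{-i}}\sum_{\mathbf a_{-i}}L\cdot\frac{\|A_\chi\|}{L^2}\le\frac{\|A\|}{L},$$
by (2) and (3). Summing over $i\in I$ gives $m\|A\|/L$.

*Type 3: some predictable $i\in I$ has $g_\chi(u_i)\le1/L$.* Charge $\mathbf a$ to a label in $Y(\mathbf u)$ that projects to it. Fix $\mathbf u$, a label in $Y(\mathbf u)$, an index $i\in I$, and the edges $e_j$ for $j\in I\setminus\{i\}$. These data determine $\chi$. The label is charged through $i$ only if $g_\chi(u_i)\le1/L$ and $\pi_{e_i}(\xi_i)\in A_\chi(v_i)$. By the definition of $g_\chi$, this has probability at most $1/L$ over $e_i$. The expected number is therefore at most $m\|Y\|/L$.

Adding the three bounds proves the lemma. $\square$

**Theorem 1.** *Let $J\le n^{1/C}$ be a sufficiently large integer and let $K=J^{C+1}$. A 3SAT formula of size $n$ can be transformed in time $2^{O(K\log n)}$ into a projection game that has value $1$ if the formula is satisfiable, and is $(K^{2K},K^{-3})$-list-sound otherwise.*

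*Proof.* Use Lemma 3 with $k=4(C+1)$, so that $L=K^4$, and pad the resulting game. In Lemma 4 we have $L^{K/2}=K^{2K}$ and $(m+1)/L\le K^{-3}$. The size of the padded game is at most
$$2^K\,(|V||\Sigma|^2)^K\,(|F||\Lambda|)^m.$$
Its logarithm is $O(K\log n+mJ^C\log n)=O(K\log n)$, because $m=O(\log J)$. $\square$

When $K$ is a fixed power of $n$, the list bound is at least a fixed power of the size of the game.

## 4. Hardness of Cost-Effectiveness Maximization

### 4.1. The Bipartite Graph

Both reductions use the same graph. Fix a projection game and integers $M,h\ge1$.

We may assume $|U|=|V|$. To arrange this, make $|V|$ copies of each left vertex and $|U|$ copies of each right vertex, and replace each edge by all edges between the copies of its endpoints. This preserves the alphabets and value $1$. It also preserves list-soundness: apply the defining inequality for each pair of copy indices, and average.

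Embed $\Sigma$ in the field $\mathbb F_{2^q}$, where $q=\max\{M,\lceil\log|\Sigma|\rceil\}$, and write field elements as bit vectors in a fixed basis. Let $\mathcal H$ consist of the $2^q$ maps $\varphi(a)=\alpha a$ with $\alpha\in\mathbb F_{2^q}$. For distinct $a,a'$ and random $\varphi\in\mathcal H$, the first $\ell$ bits of $\varphi(a)$ and $\varphi(a')$ agree with probability $2^{-\ell}$.

A *bucket* is a binary string $z$ whose length, called its *level*, is between $1$ and $M$. Given $\varphi$, a label $a$ *lies in* $z$ if $z$ is a prefix of $\varphi(a)$. Each label lies in exactly $M$ buckets.

The sources are the *left sources* $(u,\xi)\in U\times\Lambda$ and the *right sources* $(v,a)\in V\times\Sigma$. There is a target $t=(e,\varphi,z)$ for each edge $e=(u,v)$, each $\varphi\in\mathcal H$, and each bucket $z$, with
$$\Gamma(t)=\{(u,\xi):\pi_e(\xi)\text{ lies in }z\}\cup\{(v,a):a\text{ lies in }z\}.$$
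All costs and weights are $1$.

A set $X$ of sources corresponds to list assignments $Y$ and $A$. Put $b=\|Y\|+\|A\|$ and $\kappa=|F||\mathcal H|/|U|$. Since $|X|=b|U|$,
$$d(X)=\frac\kappa b\;\mathbb E_{e,\varphi}\bigl|\{z:\ X\text{ influences }(e,\varphi,z)\}\bigr|.\tag{4}$$

Given $e=(u,v)$ and $\varphi$, call a bucket *matched* if it contains a label of $A(v)\cap\pi_e(Y(u))$. Call it *crowded* if it contains more than $h$ labels of $P_e=A(v)\cup\pi_e(Y(u))$.

**Lemma 5.** *Suppose the game is $(B,\eta)$-list-sound and*
$$Mh\eta\le1,\qquad2^{M+1}h\le B.\tag{5}$$
*Then, for random $e$ and $\varphi$, the expected number of matched or crowded buckets is at most $6b/h$.*

*Proof.* Fix $e$ and let $x=|P_e|/h$. A crowded bucket contains at least $\binom{h+1}2$ pairs from $P_e$. At level $\ell$, the expected number of pairs sharing a bucket is $\binom{|P_e|}2 2^{-\ell}$, and there are only $2^\ell$ buckets. The expected number of crowded buckets is therefore at most
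$$\sum_{\ell\ge1}\min\{2^\ell,x^22^{-\ell}\}\le4x.$$
Since $\mathbb E_e|P_e|\le b$, crowded buckets contribute at most $4b/h$.

For matched buckets, first consider edges with $|A(v)|\le B$. Each has at most $M|A(v)\cap\pi_e(Y(u))|$ matched buckets. Apply list-soundness after replacing all longer right lists by empty lists. These edges contribute at most $M\eta b\le b/h$.

If $|A(v)|>B$, the total number of buckets is less than $2^{M+1}\le|A(v)|/h$. Such edges contribute at most another $b/h$. $\square$

### 4.2. Coverage Influence

Take $\Omega$ from Fact 2. At the target $(e,\varphi,z)$, let a right source $(v,a)$ cover $\{\omega\in\Omega:\omega_a=1\}$, and let a left source $(u,\xi)$ cover $\{\omega\in\Omega:\omega_{\pi_e(\xi)}=0\}$. The threshold is $|\Omega|$. The instance can be built in time polynomial in $2^M$, $2^h$, and the size of the game.

**Lemma 6.** *If the game has value $1$, the optimal cost-effectiveness is at least $\kappa M/2$. If the game is $(B,\eta)$-list-sound and (5) holds, it is at most $6\kappa/h$.*

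*Proof.* A labeling that satisfies every edge gives a set $X$ with $b=2$. For each $(e,\varphi)$, it has $M$ matched buckets. In each of them, two chosen sources cover complementary subsets of $\Omega$. The first claim follows from (4).

For arbitrary $X$, consider a bucket that is neither matched nor crowded. It contains at most $h$ labels of $P_e$, and none comes from both sides. By Fact 2, some $\omega\in\Omega$ is $0$ on those from $A(v)$ and $1$ on those from $\pi_e(Y(u))$. This $\omega$ is uncovered, so the target is not influenced. Lemma 5 and (4) give the second claim. $\square$

The gap between the two cases is $Mh/12$. Choosing the parameters gives our main result.

**Theorem 2.** *The following hold for cost-effectiveness maximization with coverage influence, unit costs, and unit weights.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, there is a constant $c>0$ such that no polynomial-time algorithm has approximation factor $c\log^2N$.*

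*(b) Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no polynomial-time algorithm has approximation factor $\log^{2-\varepsilon}N$ for any fixed $\varepsilon>0$.*

*(c) There is a constant $c>0$ such that, for every sufficiently large integer $\gamma$ and every integer $Q$ with $\log^2\gamma\le Q\le2^{\gamma^c}$, approximation within $c\log\gamma\log Q$ is NP-hard on instances with target degrees at most $\gamma$ and thresholds at most $Q$.*

*Proof.* For (a) and (b), use the game of Theorem 1 and set $M=h=\lfloor K\log K\rfloor$. For large $K$, (5) holds with $B=K^{2K}$ and $\eta=K^{-3}$. The running time and the length $N$ are at most $2^{O(K\log n)}$, and the gap is $\Omega(K^2\log^2K)$.

(a) By assumption, there is $\delta\in(0,1)$ such that 3SAT cannot be decided in time $O(2^{n^\delta})$. Take $J=\lfloor n^{\delta/(2C+2)}\rfloor$, so that $K=\Theta(n^{\delta/2})$. The gap is $\Omega(\delta^2K^2\log^2n)$, which is $\Omega(\delta^2\log^2N)$. A polynomial-time algorithm with a smaller factor would decide 3SAT in time $2^{O(n^{\delta/2}\log n)}$, a contradiction.

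(b) Take $J=\lceil(\log n)^{\tau}\rceil$ for a constant $\tau>2/\varepsilon$. The reduction takes quasi-polynomial time, and $\log N=O(K^{1+1/\tau})$. The gap is thus $\Omega((\log N)^{2\tau/(\tau+1)})$, which exceeds $\log^{2-\varepsilon}N$ for large $n$.

(c) Use the game of Lemma 3 without padding, with $J=2$ and $k=\lfloor2^{-C}\log(\gamma/2)\rfloor$. It has polynomial size, and it is $(2^k,2^{-k})$-list-sound for an unsatisfiable formula. Set $M=\lfloor k/2\rfloor$ and $h=\lfloor(\log Q)/(2c_1)\rfloor$.

Every target has degree at most $|\Lambda|+|\Sigma|\le\gamma$ and threshold $|\Omega|\le\sqrt Q\log\gamma\le Q$. If $c\le2^{-C-3}$ and $\gamma$ is large, then $1\le h\le\gamma^c\le2^{k/4}$, so (5) holds. The gap is $Mh/12=\Omega(\log\gamma\log Q)$, and we take $c$ smaller than the implied constant. $\square$

### 4.3. Source-Side Influence

The factor $M$ survives without the coverage gadget.

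**Theorem 3.** *Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, there is a constant $c>0$ such that cost-effectiveness in the source-side model with thresholds has no polynomial-time $(c\log N)$-approximation algorithm. This holds with unit costs, unit weights, a common threshold, and only two distinct probabilities.*

*Proof.* Use the graph of Section 4.1 with $h=1$. Give probability $1/2$ to left sources and $1-2^{-M}$ to right sources, and set every threshold to $1-2^{-(M+1)}$. A target with $i$ chosen left neighbors and $j$ chosen right neighbors is influenced exactly when $i+Mj\ge M+1$. As in Lemma 6, a game of value $1$ gives cost-effectiveness at least $\kappa M/2$.

Now suppose the game is $(B,\eta)$-list-sound and (5) holds. An influenced target with $j\ge1$ has a chosen right neighbor and at least one other chosen neighbor. Its bucket is therefore matched or crowded. An influenced target with $j=0$ has $i\ge M+1$. For fixed $(e,\varphi)$, each level has at most $|Y(u)|/(M+1)$ such targets, so there are at most $|Y(u)|$ in total. Lemma 5 and (4) give $d(X)\le7\kappa$.

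The gap is $M/14$. With the game and the value of $M$ from Theorem 2(a), this is $\Omega(\delta\log N)$, and the same contradiction follows. $\square$

**Remark 1.** All the reductions are deterministic. The lower bounds extend to randomized algorithms under the bounded-error versions of the assumptions.

## 5. Linear-Programming-based Approximation

This section gives the matching upper bounds. Let $X^*$ be an optimal set, and assume $d(X^*)>0$. Let $x^*$ and $y^*$ be the indicator vectors of $X^*$ and of the targets it influences, both divided by $c(X^*)$. For any guess $0<\rho\le d(X^*)$, this pair satisfies
$$x\ge0,\qquad y\ge0,\qquad\sum_sc_sx_s\le1,\qquad\sum_tw_ty_t\ge\rho.\tag{6}$$
We add a family of *cuts* for each model.

For integer submodular influence, put $\delta_t(X)=\max\{0,\theta_t-f_t(X_t)\}$. The cuts are
$$\sum_{s\in\Gamma(t)}\bigl(\delta_t(X)-\delta_t(X\cup\{s\})\bigr)x_s\ge\delta_t(X)\,y_t\qquad(t\in T,\ X\subseteq S).\tag{7}$$
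They hold for $(x^*,y^*)$ because $\min\{f_t,\theta_t\}$ is monotone and submodular.

In the source-side model, put $a_s=-\ln(1-p_s)$. A set $X$ influences $t$ exactly when $\sum_{s\in X_t}a_s\ge-\ln(1-\theta_t)$. For a set $H$ that does not influence $t$, and for $s\in\Gamma(t)\setminus H$, let
$$\hat a_s=\min\Bigl\{1,\ \frac{a_s}{-\ln(1-\theta_t)-\sum_{s'\in H_t}a_{s'}}\Bigr\}.$$
The numerator and denominator are logarithms of rationals of polynomial length. We can therefore compute rationals $\tilde a_s\in[\hat a_s/2,\hat a_s]$ in polynomial time. The cuts are
$$\sum_{s\in\Gamma(t)\setminus H}\tilde a_sx_s\ge y_t/2.\tag{8}$$
They hold for $(x^*,y^*)$ because $\sum_{s\in X^*_t\setminus H}\hat a_s\ge1$ whenever $X^*$ influences $t$. For this model we set $Q=2$.

**Lemma 7.** *In either model, given a rational point $(x,y)$ satisfying (6), one can find in polynomial time either a violated cut or a set $X$ with $d(X)\ge\rho/\alpha$, where $\alpha=128+64(1+\ln2Q)\log(2\gamma)$.*

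*Proof.* For each $r\in\{2^i:i\in\mathbb Z\}$, define
$$T_r=\{t:r\le y_t<2r\},\qquad H_r=\Bigl\{s:x_s\ge\frac r{16}\Bigr\},\qquad S_r=\Bigl\{s:\frac r{4\gamma}\le x_s<\frac r{16}\Bigr\}.$$
Put $C_r=\sum_{s\in S_r}c_sx_s$ and $W_r=\sum_{t\in T_r}w_t$. We consider only those $r$ with $T_r\ne\emptyset$. For each of them we grow a set $X$ with $H_r\subseteq X\subseteq H_r\cup S_r$.

We use a nonincreasing *deficiency* $\delta_t(X)\in[0,Q]$ for each $t\in T_r$, which is at least $1$ whenever $X$ does not influence $t$. We claim that, for any given $X$ and $t$, either we find a violated cut or
$$\sum_{s\in S_r}\bigl(\delta_t(X)-\delta_t(X\cup\{s\})\bigr)x_s\ge\frac r{16}\,\delta_t(X).\tag{9}$$

For integer submodular influence, use $\delta_t$ as defined above and test (7) at $X$. Sources in $H_r$ contribute nothing to its left side. Sources outside $H_r\cup S_r$ contribute at most $r\delta_t(X)/4$. Thus (7) implies (9).

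For the source-side model, let $\delta_t\equiv0$ if $H_r$ influences $t$. Otherwise test (8) with $H=H_r$, and define
$$\delta_t(X)=\max\Bigl\{0,\ 2-\sum_{s\in X_t\setminus H_r}\tilde a_s\Bigr\}.$$
If $X$ does not influence $t$, the sum is less than $1$, so $\delta_t(X)>1$. If (8) holds, the sources in $S_r$ contribute at least $r/2-r/4=r/4$ to its left side. When $\delta_t(X)>0$, those already in $X$ contribute at most $2\cdot r/16$, which leaves at least $r/8$. Adding a remaining source $s$ decreases $\delta_t$ by $\min\{\tilde a_s,\delta_t(X)\}\ge\tilde a_s\delta_t(X)/2$. This proves (9).

Now put $\Delta(X)=\sum_{t\in T_r}w_t\delta_t(X)$ and start from $X=H_r$. While $\Delta(X)>W_r/2$, test the cuts above and, if none is violated, add the source of $S_r$ that decreases $\Delta$ most per unit of cost. Summing (9) with weights $w_t$ shows that this source $s$ is new and satisfies
$$c_s\le\frac{16C_r}{r}\cdot\frac{\Delta(X)-\Delta(X\cup\{s\})}{\Delta(X)}.$$
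The last fraction is at most $1$ in the final step. In every earlier step it is at most $\ln\bigl(\Delta(X)/\Delta(X\cup\{s\})\bigr)$. Since $\Delta(H_r)\le QW_r$, the resulting set $X_r$ satisfies
$$c(X_r)\le c(H_r)+\frac{16C_r}r(1+\ln2Q).$$
The uninfluenced targets of $T_r$ have weight at most $\Delta(X_r)$, so $f_G(X_r)\ge W_r/2$.

Each source belongs to $S_r$ for at most $\log(2\gamma)$ values of $r$. The values of $r$ with $s\in H_r$ sum to at most $32x_s$. By (6),
$$\sum_rr\,c(X_r)\le32+16(1+\ln2Q)\log(2\gamma),\qquad\sum_rr\,f_G(X_r)\ge\frac\rho4.$$
Hence the best nonempty $X_r$ has cost-effectiveness at least $\rho/\alpha$. $\square$

**Theorem 4.** *For arbitrary positive costs and nonnegative weights, cost-effectiveness can be approximated in deterministic polynomial time within $O(\log\gamma\log Q)$ for integer submodular influence, and within $O(\log\gamma)$ for the source-side model with thresholds.*

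*Proof.* For a guess $\rho$, run the ellipsoid method (Grötschel et al., 1988) on the polyhedron defined by (6) and all cuts. Each inequality has polynomial encoding length. Check (6) directly, use Lemma 7 to separate the cuts, and stop if it returns a set.

After polynomially many calls, we either obtain a set or conclude that the polyhedron is empty. For $\rho\le d(X^*)$ the polyhedron contains $(x^*,y^*)$, so we obtain a set of cost-effectiveness at least $\rho/\alpha$. Since $d(X^*)$ is a positive rational of polynomial length, it suffices to try polynomially many powers of two for $\rho$. The best set found is $2\alpha$-approximate. $\square$

## 6. Conclusion

Assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, the best polynomial-time approximation factor for cost-effectiveness is $\Theta(\log^2N)$ for integer submodular influence with unary thresholds, and $\Theta(\log N)$ for the source-side model with thresholds. In these models the factor $\gamma$ of Miyauchi et al. can be replaced by $O(\log\gamma\log Q)$ and $O(\log\gamma)$, respectively, and neither bound can be lowered by more than a constant factor in general.

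We leave two questions open. The first is whether the tight bounds in terms of $N$ follow from $\mathrm P\ne\mathrm{NP}$ alone. The second is whether the $\Omega(\log N)$ bound holds for $f_t(X)=|X|$, since the proof of Theorem 3 needs sources of two different strengths.
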